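# Minimax nuclear norm bounds for sliced inverse regression with a known score function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced average derivative estimation relies on the matrix $V=\mathrm{Cov}(\mathbb E[\ell(x)\mid y])$, where $\ell$ is the score of the input $x\in\mathbb R^d$. We study its estimation in nuclear norm under the assumptions of Babichev and Bach: a known score, a Lipschitz inverse regression curve, and sub-Gaussian response and residual coordinates. When the constants in these assumptions are fixed and known, we lower the error from order $d^{3/2}/\sqrt n$ to $\sqrt{d/n}$, for any number $k$ of indices. More generally, the minimax rate depends on a signal-to-noise ratio $r$ and changes form at $r=1$ and $r=k$. For confidence levels of at least $7/8$, our upper and lower bounds agree up to universal constants for every $n$ when $r\le k$, and for large $n$ when $r>k$. In the remaining cases they agree up to a factor of order $\log^4(en)$.

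## 1 Introduction

A high-dimensional regression problem becomes tractable when the response depends on only a few linear combinations of the inputs. We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb R^d\times\mathbb R$ with the following structure.

**(A1)** $y=g(w^\top x)+\varepsilon$, where $w\in\mathbb R^{d\times k}$, $1\le k\le d$, the function $g$ is measurable, and $\varepsilon$ is centered, square integrable and independent of $x$.

**(A2)** $x$ has a positive differentiable density $p$ that vanishes at infinity.

The span of $w$ is the effective dimension reduction (e.d.r.) space. Since $g$ may ignore some of its arguments, $k$ acts as an upper bound on the number of indices. Write
$$\ell=-\nabla\log p(x),\qquad m(y)=\mathbb E[\ell\mid y],\qquad \eta=\ell-m(y),\qquad V=\mathbb E[m(y)m(y)^\top].$$
Extending the sliced inverse regression (SIR) of Li [2], Babichev and Bach [1, Lemma 1] showed that $m(y)$ lies in the e.d.r. space almost surely. In particular, $\operatorname{rank}V\le k$. Their finite-sample theorem uses the following conditions, whose labels we keep.

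**(L1)** $m:\mathbb R\to\mathbb R^d$ is $L$-Lipschitz.

**(L3)** $\mathbb E e^{\lambda(y-\mathbb Ey)}\le e^{\lambda^2\tau_y^2/2}$ for all $\lambda\in\mathbb R$.

**(L4)** $\mathbb E e^{\lambda\eta^{(j)}}\le e^{\lambda^2\tau_\eta^2/2}$ for all $\lambda\in\mathbb R$ and every coordinate $\eta^{(j)}$ of $\eta$.

Their condition (L2), linear growth of the score, is not needed for our upper bounds. It holds, with some finite constant, in all our lower bound examples.

As in their theorem, the score is known. The law of $x$ and the Fisher information $\mathcal I=\mathbb E\ell\ell^\top$ are then known too. With $R=\mathbb E\eta\eta^\top$ we have $V=\mathcal I-R$, so estimating $V$ and estimating $R$ are the same problem.

**Two points per slice.** Following Hsing and Carroll [3] and Zhu and Ng [4], the analysis in [1] estimates $R$ from differences between observations with neighboring responses. For $\delta<1/n$, Theorem 1 of [1] bounds the nuclear norm error, with probability $1-\delta$, by a quantity of order
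$$\frac{d^{2}\tau_\eta^2}{\sqrt n}\sqrt{\log\frac d\delta}+\frac{d^{2}\tau_\eta^2}{n}\log^2\frac d\delta+\frac{L^2\tau_y^2}{n}\log\frac{dn}\delta .\tag{1}$$
Its entrywise argument allows $d^{3/2}$ in place of $d^2$, and we compare with this better version.

**Other bounds for the inverse regression matrix.** For $\mathrm{Cov}(\mathbb E[x\mid y])$, Loubes, Marteau and Solís [5] obtain a Frobenius error of order $d/\sqrt n$ for smooth densities, and improve it for bandable matrices. Lin, Zhao and Liu [6, Theorem 1] prove the operator norm bound $O_P(H^{-\vartheta}+H^2d/n+H\sqrt{d/n})$ with $H$ slices, under a sliced stability condition of exponent $\vartheta$. This gives at best $(d/n)^{\vartheta/(2\vartheta+2)}$. Under a Lipschitz condition and eighth moments, Corollary 1 below gives $\sqrt{d/n}$ in the larger nuclear norm.

**Related targets.** Minimax rates for the e.d.r. space itself are given in [7, 8]. That problem does not require the slicing bias to vanish, whereas estimating $V$ does. Unsliced score moments are studied in [9], and with learned scores in [10]. Minimax estimation of a constant scalar residual variance under random design is treated in [11, 12]. Here the residual covariance is a matrix that may vary arbitrarily with $y$.

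**Three regimes.** Define
$$s=\tau_\eta\sqrt d,\qquad r=\frac{L\tau_y}{s}.$$
At fixed confidence and for large $n$, we show that the minimax nuclear norm error under the assumptions above has the following order.

| Regime | Minimax error | Estimator |
|---|---|---|
| $r\le1$ | $L\tau_y\,\tau_\eta\sqrt{d/n}$ | large slices, with shrinkage |
| $1<r\le k$ | $(L\tau_y)^{1/2}\tau_\eta^{3/2}d^{3/4}/\sqrt n$ | pairs along $O(r)$ directions, large slices elsewhere |
| $r>k$ | $\tau_\eta^2\,d\sqrt{k/n}$ | trimmed pairs, truncated to rank $k$ |

Theorems 1 and 2 give the non-asymptotic statements, including the dependence on $\delta$. We are not aware of earlier matching nuclear norm bounds for this problem.

**Borrowed tools.** The grid in Lemma 1 is a standard device of quantization theory [13]. The convex program in Lemma 3 is the relaxation for subspace approximation of [14]. Clipping of scores appears in [9]. The selection rule of Section 3 goes back to Nemirovski and Yudin; see [15]. One of our lower bounds uses moment matching, as in the estimation of entropies and divergences on large alphabets [16, 17].

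**Notation.** The letters $c,C$ denote positive universal constants. We write $\|A\|_*$ for the nuclear norm and $\|A\|_{(j)}$ for the sum of the $j$ largest singular values (all of them if $j\ge d$). For a random vector, $\|v\|_{L^q}=(\mathbb E\|v\|^q)^{1/q}$. Clipping is denoted by $[v]_M=v\min(1,M/\|v\|)$. Throughout, $0<\delta\le1/8$ and $t=\log(1/\delta)>2$.

## 2 Structure of the population problem

Except in the statements of Theorems 1 and 2, Corollary 1 and Proposition 1, and in the proof of the last, we divide $\ell$ by $s$ and $y$ by $\tau_y$. In these units $m$ is $r$-Lipschitz, and
$$\mathbb P(|y-\mathbb Ey|>B)\le2e^{-B^2/2},\qquad \mathbb Ee^{\|\eta\|^2/4}\le\sqrt2 .\tag{2}$$
The second bound follows from $\mathbb E\exp((\eta^{(j)})^2/4\tau_\eta^2)\le\sqrt2$ by Jensen's inequality over the coordinates. The score is centered, so
$$\|m(y)\|\le r(1+|y-\mathbb Ey|),\qquad \operatorname{tr}V\le r^2,\qquad \operatorname{tr}R\le1 .\tag{3}$$

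The following three lemmas are proved in Appendix A. The first says that a Lipschitz curve stays close to subspaces of small dimension, regardless of $d$ and $k$.

**Lemma 1** (approximate dimension). *For each integer $j\ge1$, there is a subspace $E_j$ of dimension at most $2j$ such that $\operatorname{dist}(m(y),E_j)\le r(1+|y-\mathbb Ey|)^2/j$.*

This avoids the rank factor that is usually paid when passing from the Frobenius norm to the nuclear norm.

**Lemma 2** (rank-one averages). *Let $P$ be an orthogonal projector, $\mathcal G\subset\sigma(y)$ a $\sigma$-field, $\mu=\mathbb E[Pm(y)\mid\mathcal G]$, and $\zeta$ any random vector in $L^4$. For independent copies $(\mu_i,\zeta_i)$ of $(\mu,\zeta)$,*
$$\sqrt n\;\mathbb E\Big\|\frac1n\sum_{i=1}^n\mu_i\zeta_i^\top-\mathbb E\mu\zeta^\top\Big\|_*\le\operatorname{tr}\sqrt{\mathbb E[\|\zeta\|^2\mu\mu^\top]}\le C\|\zeta\|_{L^4}\sqrt{r\|\mu\|_{L^4}} .$$

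When $r>1$, the directions in which the signal dominates can be located from the law of $x$ alone. Let $A_0$ solve the convex problem
$$\min\big\{\mathbb E\big[(\ell^\top(I-A)\ell)^4\big]:\ 0\preceq A\preceq I,\ \operatorname{tr}A\le2\lceil r\rceil\big\}.$$
Let $\Pi$ be the spectral projector of $A_0$ for the eigenvalues in $[1/2,1]$. Put $P=I-\Pi$ and $\Phi(A)=A-PAP$.

**Lemma 3** (splitting). *If $r>1$, then $\|P\ell\|_{L^8}\le C$, and $\|\Phi(A)\|_*\le2\|A\|_{(4\lceil r\rceil)}$ for every matrix $A$. Moreover,*
$$V=PVP+\Phi(\mathcal I-R).\tag{4}$$

## 3 Finite-sample estimators and upper bound

We combine two statistics.

**Slices.** Given a width $b>0$, let $I_h=[hb,(h+1)b)$ for $h\in\mathbb Z$, and let $n_h$ be the number of responses in $I_h$. For vectors $v_1,\dots,v_n$ and $\nu\ge0$, set
$$\hat S(v;b,\nu)=\frac1n\sum_{h:\,n_h>0}\frac{U_hU_h^\top}{n_h+\nu},\qquad U_h=\sum_{i:\,y_i\in I_h}v_i .$$

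**Trimmed pairs.** Sort the observations by response, breaking ties by index. Pair the first with the second, the third with the fourth, and so on. Keep a pair $(i,i')$ only if $r|y_i-y_{i'}|\le1$, and set
$$\hat R=\frac1n\sum_{(i,i')\text{ kept}}(\ell_i-\ell_{i'})(\ell_i-\ell_{i'})^\top .$$
Without the trimming, this is the statistic analyzed in [1].

The estimator $\hat V$ is defined as follows, and is multiplied by $s^2$ to return to the original units.

- **If $r\le1$,** let $G=\lceil8t\rceil$ and $n'=\lfloor n/G\rfloor$. Return $0$ if $r^2n'<1$. Otherwise compute $\hat S(\ell;(r^2n')^{-1/4},r^{-2})$ on $G$ disjoint subsamples of size $n'$. Among these $G$ matrices, return one that is the center of a smallest nuclear norm ball containing more than half of them.
- **If $r>1$ and $r+t>n/3$,** return $\mathcal I$.
- **If $1<r\le k$ and $r+t\le n/3$,** let $\theta=\sqrt{(r+t)/n}$ and $M=\theta^{-1/6}$. Return
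$$\hat S\big([P\ell]_M;\sqrt\theta/r,0\big)+\Phi(\mathcal I-\hat R).$$
- **If $r>k$ and $r+t\le n/3$,** return the singular value decomposition of $\mathcal I-\hat R$ truncated at rank $k$.

The rate is expressed through
$$\rho=\begin{cases}\min\{r^2,\ r\sqrt{t/n}\}&\text{if }r\le1,\\[3pt] \min\Big\{1,\ \sqrt{\dfrac{\min(r,k)+t}{n}}\Big\}&\text{if }r>1.\end{cases}$$

**Theorem 1** (upper bound). *Assume (A1), (A2), (L1), (L3) and (L4), with $p,k,L,\tau_y,\tau_\eta$ known. For every $n\ge1$ and $\delta\le1/8$, with probability at least $1-\delta$,*
$$\|\hat V-V\|_*\le C\,d\tau_\eta^2\times\begin{cases}\rho&\text{if }r\le k,\\[3pt] \min\Big\{1,\ \rho+\dfrac rn\log^{3/2}\Big(e+\dfrac nr\Big)\Big\}&\text{if }r>k.\end{cases}$$

The proof is in Appendix B. When $\delta<1/n$, this bound never exceeds a constant times (1), even with $d^{3/2}$ in (1). Indeed $\rho\le C\sqrt{dt/n}$, and the extra term is at most $Crt^{3/2}/n\le C(r^2t+t^2)/n$. For fixed $L,\tau_y,\tau_\eta$, the leading term improves by a factor of order at least $d$.

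The first branch of the algorithm uses neither $\mathcal I$ nor exponential moments. It therefore applies to classical SIR as well.

**Corollary 1.** *Let $z$ be a centered random vector such that $\mathbb E[z\mid y]$ is $L$-Lipschitz, $\|y-\mathbb Ey\|_{L^8}\le\tau_y$ and $\|z-\mathbb E[z\mid y]\|_{L^8}\le s_0$. Apply the first branch to $z$ with $s=\max(s_0,L\tau_y)$. With probability at least $1-\delta$,*
$$\|\hat V-\mathrm{Cov}(\mathbb E[z\mid y])\|_*\le CL\tau_y(L\tau_y+s_0)\sqrt{t/n}.$$

## 4 Lower bounds

The next results hold within the additive model (A1), for estimators that know the density $p$ and all the constants. Their proofs are in Appendix C.

**Theorem 2** (lower bound). *Fix $n\ge1$, $1\le k\le d$, $L,\tau_y,\tau_\eta>0$ and $\delta\le1/8$. For every estimator $\tilde V$, there is a distribution satisfying (A1), (A2), (L1), (L3) and (L4) under which, with probability greater than $\delta$,*
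$$\|\tilde V-V\|_*\ge c\,d\tau_\eta^2\Big(\rho+\mathbf 1_{\{r>k\}}\frac{\min(r,n)}{n\log^{5/2}(en)}\Big).$$

Thus $d\tau_\eta^2\rho$ is the minimax rate, up to universal constants, whenever
$$r\le k\qquad\text{or}\qquad r\log^{3/2}(e+n/r)\le\sqrt{(k+t)n}.$$
In all other cases the two theorems differ by a factor of at most $C\log^4(en)$.

Theorem 2 chooses an unfavorable density $p$. The factor $\sqrt d$ is already unavoidable for the standard Gaussian density.

**Proposition 1.** *Let $x\sim N(0,I_d)$ with $d\ge2$, let $\tau_y=\tau_\eta=1$, and let $0<L\le1$. For every estimator $\tilde V$, there is a linear model satisfying the assumptions under which $\|\tilde V-V\|_*\ge cL\min(L,\sqrt{d/n})$ with probability at least $1/6$.*

## 5 Conclusion

With a known score, a Lipschitz curve and sub-Gaussian tails, the best coefficient of $n^{-1/2}$ in the nuclear norm error, at fixed confidence, is of order $d\tau_\eta^2\min(r,\sqrt r,\sqrt k)$. It is attained by using pairs along the directions where the signal dominates and large slices along the others.

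Several questions remain. Unlike the estimator of [1], ours must be tuned with the constants of the model, and we have not computed the universal constants. A logarithmic gap remains when $r$ exceeds roughly $\sqrt{(k+t)n}$. For $r>1$, our lower bounds use discontinuous links and non-Gaussian inputs, so smaller models may admit faster rates. We make no optimality claim for the resulting estimate of the e.d.r. space, and we do not treat learned scores.

## A Proofs of the population lemmas

### A.1 Proof of Lemma 1

Let $f(v)=v/(1-v)$ on $[0,1)$. Let $E_j$ be spanned by the vectors $m(\mathbb Ey\pm f(i/j))$ for $0\le i<j$. Given $y$, write $|y-\mathbb Ey|=f(v)$ and take $i=\lfloor jv\rfloor$. Since $f'$ is increasing,
$$0\le f(v)-f(i/j)\le f'(v)/j=(1+|y-\mathbb Ey|)^2/j .$$
The claim follows because $m$ is $r$-Lipschitz. $\square$

### A.2 Proof of Lemma 2

The map $W\mapsto\operatorname{tr}\sqrt W$ is concave and increasing on positive semidefinite matrices. Hence independent centered random matrices satisfy
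$$\mathbb E\Big\|\sum_iX_i\Big\|_*\le\operatorname{tr}\sqrt{\textstyle\sum_i\mathbb EX_iX_i^\top}.\tag{5}$$
Centering decreases $\mathbb EXX^\top$, so the first inequality follows.

For the second, assume $\|\zeta\|_{L^4}=1$ and $a=\|\mu\|_{L^4}>0$. By (3), Lemma 1 and conditional Jensen, there is $\Lambda=Cr$ such that $a\le\Lambda$ and $\|\operatorname{dist}(\mu,PE_j)\|_{L^4}\le\Lambda/j$ for all $j$. This step needs only eight moments of $y$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[\|\zeta\|^2\mu\mu^\top]$. The variational principle and Cauchy–Schwarz give
$$\sum_i\lambda_i\le a^2,\qquad \sum_{i>2j}\lambda_i\le\mathbb E\big[\|\zeta\|^2\operatorname{dist}(\mu,PE_j)^2\big]\le\frac{\Lambda^2}{j^2}.$$
Take $j_0=\lceil\Lambda/a\rceil\le2\Lambda/a$. Apply Cauchy–Schwarz on the block $i\le2j_0$ and on each block $2j<i\le4j$ with $j=2^lj_0$:
$$\sum_i\sqrt{\lambda_i}\le a\sqrt{2j_0}+\sum_{l\ge0}\frac{\sqrt2\,\Lambda}{\sqrt{2^lj_0}}\le7\sqrt{a\Lambda}.\qquad\square$$

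### A.3 Proof of Lemma 3

The projector onto $E_{\lceil r\rceil}$ is feasible. Its objective value is $\mathbb E\operatorname{dist}(\ell,E_{\lceil r\rceil})^8$, which is at most $C$ by (2) and Lemma 1. Since $P\preceq2(I-A_0)$, we get $\|P\ell\|_{L^8}\le C$.

Next, $\operatorname{rank}\Pi\le2\operatorname{tr}A_0\le4\lceil r\rceil$ and $\Phi(A)=\Pi A+PA\Pi$. Each summand has rank at most $4\lceil r\rceil$, and its singular values are bounded by those of $A$. This proves the norm bound. Identity (4) follows from $V=\mathcal I-R$. $\square$

## B Proof of the upper bound

We begin with an identity for $\hat S(v;b,\nu)$. Let $\mathcal G$ be generated by the slice containing $y$. Let $\mu=\mathbb E[v\mid\mathcal G]$, with value $\mu_h$ on $I_h$. Put $\xi=v-\mu$, $\Xi_h=\sum_{y_i\in I_h}\xi_i$ and $c_h=n_h/(n_h+\nu)$. Expanding $U_h=n_h\mu_h+\Xi_h$ gives
$$\frac{U_hU_h^\top}{n_h+\nu}=n_h\mu_h\mu_h^\top+c_h(\mu_h\Xi_h^\top+\Xi_h\mu_h^\top)+\frac{\Xi_h\Xi_h^\top}{n_h+\nu}-\nu c_h\mu_h\mu_h^\top .\tag{6}$$
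Given the slice labels of the sample, the $\xi_i$ are independent and centered.

### B.1 The case $r\le1$, and Corollary 1

**Lemma 4.** *If $r\le1$ and $\theta=1/(r\sqrt n)\le1$, then $\mathbb E\|\hat S(\ell;\sqrt\theta,r^{-2})-V\|_*\le Cr/\sqrt n$.*

*Proof.* The target equals $Cr^2\theta$. With $v=\ell$ we have $\|\mu\|_{L^8}\le Cr$ and $\|\xi\|_{L^8}\le C$. The matrix $V-\mathbb E\mu\mu^\top=\mathbb E(m-\mu)(m-\mu)^\top$ is positive semidefinite, with trace at most $r^2b^2=r^2\theta$. By (6),
$$\hat S-\mathbb E\mu\mu^\top=T_1+T_2+T_2^\top+T_3,$$
where $T_1=\frac1n\sum_hn_h\mu_h\mu_h^\top-\mathbb E\mu\mu^\top$, $T_2=\frac1n\sum_hc_h\mu_h\Xi_h^\top$, and $T_3$ collects the last two terms of (6).

**Bounding $T_1$.** Lemma 2 with $\zeta=\mu$ gives $\mathbb E\|T_1\|_*\le Cr^2/\sqrt n\le Cr/\sqrt n$.

**Bounding $T_2$.** Apply (5) conditionally on the labels. Then use $c_h\le1$, concavity and Lemma 2:
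$$\mathbb E\|T_2\|_*\le n^{-1/2}\operatorname{tr}\sqrt{\mathbb E[\|\xi\|^2\mu\mu^\top]}\le Cr/\sqrt n .$$

**Bounding $T_3$.** Let $p_h=\mathbb P(y\in I_h)$ and $F_h=\|\mu_h\|^2+r^2\,\mathbb E[\|\xi\|^2\mid y\in I_h]$. We have $\mathbb Ec_h\le\min(1,np_h/\nu)$ and $\nu/n=\theta^2$. With $\beta=\sum_h\min(p_h,\theta^2)$, Hölder's inequality yields
$$\mathbb E\|T_3\|_*\le\sum_h\min(p_h,\theta^2)F_h\le\beta^{3/4}\Big(\sum_hp_hF_h^4\Big)^{1/4}\le Cr^2\beta^{3/4}.$$
Separate the slices that meet $[\mathbb Ey-B,\mathbb Ey+B]$ from the others. This gives
$$\beta\le(2B/\sqrt\theta+2)\theta^2+CB^{-8}.$$
The choice $B=\theta^{-1/6}$ gives $\beta\le C\theta^{4/3}$, and so $\mathbb E\|T_3\|_*\le Cr^2\theta$. $\square$

We now analyze the first branch of the algorithm. If $r^2n'<1$, then $r^2n/G<2$. The error of the zero matrix is then at most $r^2\le C\rho$.

Otherwise $n'\ge n/(2G)$. By Lemma 4 and Markov's inequality, each of the $G$ matrices is within $\epsilon=Cr/\sqrt{n'}\le C\rho$ of $V$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are within $\epsilon$ of $V$, except with probability $e^{-G/8}\le\delta$. On that event the selected ball has radius at most $2\epsilon$ and contains one of these matrices. Its center is therefore within $3\epsilon$ of $V$.

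This subsection used only centering, the Lipschitz property, and eighth moments of $y$ and $\eta$. It therefore also proves Corollary 1.

### B.2 Trimmed pairs

Let $r>1$ and $u=r+t$. If $u>n/3$, the error is $\operatorname{tr}R\le1$. In that case $r>n/6$ or $t>n/6$, so the rate in Theorem 1 is bounded below by a constant and the theorem holds.

From now on, $u\le n/3$ and $\Gamma=\log(n/u)\ge1$. We bound errors in $L^t$. This suffices because $\mathbb P(W>e\|W\|_{L^t})\le\delta$ for $W\ge0$. We use two elementary facts:

- If $W\ge0$ and $\mathbb Ee^W\le e^a$, then $\|W\|_{L^t}\le a+t$.
- A sum $W$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^W\le e^{2\mathbb EW}$.

For $B=\sqrt{2\Gamma}$, these facts and (2) show that
$$N_B=\#\{i:|y_i-\mathbb Ey|>B\}\quad\text{satisfies}\quad\|N_B\|_{L^t}\le5u .\tag{7}$$

**Lemma 5.** *For every integer $j\ge1$,*
$$\big\|\,\|\hat R-R\|_{(j)}\big\|_{L^t}\le C\Big(\sqrt{\frac{j+t}n}+\frac un\,\Gamma^{3/2}\Big).$$

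*Proof.* Put $M_0=2\sqrt\Gamma$, $Z=\sum_i(\|\eta_i\|^2-M_0^2)_+$ and $Y=\sum_i\|[\eta_i]_{M_0}\|^4$. By (2), $\mathbb Ee^{Z/4}\le(1+\sqrt2u/n)^n$. The two facts above give
$$\|Z\|_{L^t}\le Cu,\qquad \|Y\|_{L^t}\le Cn+tM_0^4\le Cn .$$
Write $\hat R-R=T_1-T_2-T_2^\top+T_3$, where
$$T_1=\frac1n\sum_{i=1}^n(\eta_i\eta_i^\top-R),\qquad T_2=\frac1n\sum_{(i,i')\text{ kept}}\eta_i\eta_{i'}^\top .$$

**Bounding $T_1$ and $T_2$.** The summands of $T_1$ are independent and centered. So are those of $T_2$, conditionally on $y_1,\dots,y_n$. By symmetrization [18, Chapter 6], at the cost of a factor 2 in $L^t$, it suffices to bound $\frac1n\sum\pm\,\eta_i\eta_{i'}^\top$ with independent random signs. For $T_1$ we take $i'=i$.

Replacing both vectors of a summand by their versions clipped at $M_0$ changes it, in nuclear norm, by
$$\|\eta_i\|\|\eta_{i'}\|-\|[\eta_i]_{M_0}\|\|[\eta_{i'}]_{M_0}\|\le\tfrac12(\|\eta_i\|^2-M_0^2)_++\tfrac12(\|\eta_{i'}\|^2-M_0^2)_+ .$$
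The total change is thus at most $Z$.

The clipped summands have rank at most one, and their squared Frobenius norms add up to at most $Y$. Condition on the data. Since $\|A\|_{(j)}\le\sqrt j\|A\|_F$, the $\|\cdot\|_{(j)}$ norm of the signed sum has mean at most $\sqrt{jY}$. By the bounded differences inequality, its deviation from the mean is at most $C\sqrt{tY}$ in $L^t$. Integrating over the data, $T_1$ and $T_2$ contribute at most $C(\sqrt{(j+t)/n}+u/n)$.

**Bounding $T_3$.** Give both members of a pair the weight $\omega_i=\min(1,r|y_i-y_{i'}|)$, and give an unpaired observation the weight 1. An observation outside the kept pairs contributes $-\eta_i\eta_i^\top$ to $nT_3$. A kept pair contributes the terms involving $m(y_i)-m(y_{i'})$, whose nuclear norm is at most $\omega_i^2+2\omega_i(\|\eta_i\|+\|\eta_{i'}\|)$. Therefore
$$n\|T_3\|_*\le\sum_i\omega_i(2+\|\eta_i\|^2)\le(2+M_0^2)\sum_i\omega_i+Z .$$
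The gaps of the pairs contained in $[\mathbb Ey-B,\mathbb Ey+B]$ add up to at most $2B$, and there are at most $N_B$ other pairs. Hence $\sum_i\omega_i\le1+4Br+2N_B$. By (7), $T_3$ contributes at most $Cu\Gamma^{3/2}/n$. $\square$

### B.3 The case $r>k$

Let $A=\mathcal I-\hat R$, so that $A-V=R-\hat R$. The truncated singular value decomposition is a best approximation of rank at most $k$ in every unitarily invariant norm, and $\operatorname{rank}V\le k$. Hence
$$\|\hat V-V\|_*=\|\hat V-V\|_{(2k)}\le\|\hat V-A\|_{(2k)}+\|A-V\|_{(2k)}\le2\|\hat R-R\|_{(2k)} .$$
Apply Lemma 5, and note that
$$\frac un\Gamma^{3/2}\le\frac rn\log^{3/2}\frac nr+\frac tn\log^{3/2}\frac nt\le\frac rn\log^{3/2}\frac nr+C\sqrt{\frac tn}.$$
The resulting bound is also at most $C$, because $k+t\le u\le n/3$. This proves the theorem in this case.

### B.4 The case $1<r\le k$

Here $\theta=\sqrt{u/n}=\rho$ and $\Gamma=2\log(1/\theta)$. Lemmas 3 and 5 bound $\|\Phi(\hat R-R)\|_*$ by $C\theta$ in $L^t$. By (4), it remains to prove the same bound for $\|\hat S-PVP\|_*$.

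Put $z=P\ell$, $z^\circ=[z]_M$, $\mu=\mathbb E[z\mid\mathcal G]$ and $\mu^\circ=\mathbb E[z^\circ\mid\mathcal G]$. Define
$$X=\mu z^\top+z\mu^\top-\mu\mu^\top,$$
and define $X^\circ$ in the same way from $(\mu^\circ,z^\circ)$. Identity (6), with $v=z^\circ$ and $\nu=0$, gives $\hat S-PVP=T_1+T_2$, where
$$T_1=\frac1n\sum_iX_i^\circ-PVP,\qquad T_2=\frac1n\sum_{h:\,n_h>0}\frac{\Xi_h\Xi_h^\top}{n_h}.$$

**Bounding $T_1$.** Three estimates together give $\mathbb E\|T_1\|_*\le C\theta$.

- Since $\mathbb EX=\mathbb E\mu\mu^\top$, we have $\|\mathbb EX-PVP\|_*=\mathbb E\|Pm-\mu\|^2\le r^2b^2=\theta$.
- Lemmas 2 and 3 give $\mathbb E\|\frac1n\sum_iX_i-\mathbb EX\|_*\le C\sqrt{r/n}\le C\theta$.
- Since $\|z\|_{L^8}\le C$, we have $\|z-z^\circ\|_{L^{8/7}}\le CM^{-6}=C\theta$. By Hölder's inequality and conditional Jensen, $\mathbb E\|X-X^\circ\|_*\le6\|z-z^\circ\|_{L^{8/7}}\|z\|_{L^8}\le C\theta$.

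For the deviations, we use Yurinskii's martingale argument [18, Chapter 6]. The $i$th increment of the Doob martingale of $\|T_1\|_*$ is at most $(\|X_i^\circ\|_*+\mathbb E\|X^\circ\|_*)/n$ in absolute value. Here $\|X^\circ\|_*\le3M^2$ and $\mathbb E\|X^\circ\|_*^2\le C$. Bernstein's inequality for martingales therefore yields
$$\big\|\,\|T_1\|_*\big\|_{L^t}\le C\theta+C\big(\sqrt{t/n}+M^2t/n\big)\le C\theta .$$

**Bounding $T_2$.** Given the labels, the $\Xi_h$ are independent. Each is a sum of $n_h$ independent centered vectors of norm at most $2M$. Hoeffding's inequality in Hilbert space [19, Theorem 3.5] states that $Y_h=\|\Xi_h\|^2/(8M^2n_h)$ then satisfies $\mathbb P(Y_h\ge a)\le2e^{-a}$ for all $a>0$. Thus $\mathbb E[e^{Y_h/2}\mid\text{labels}]\le3$.

Let $N$ be the number of nonempty slices. It follows that $\mathbb E\exp\big[(\frac12\sum_hY_h-N\log3)_+\big]\le2$. Also $N\le2B/b+2+N_B$. Using (7), we obtain
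$$\big\|\,\|T_2\|_*\big\|_{L^t}\le\frac{CM^2}n\big(\|N\|_{L^t}+t\big)\le CM^2\,\frac un\sqrt{\frac\Gamma\theta}=C\theta^{7/6}\sqrt\Gamma\le C\theta .$$
This completes the proof of Theorem 1. $\square$

## C Proof of the lower bounds

For Theorem 2 we use the normalized constants $\tau_\eta^2=1/d$, $\tau_y=1$ and $L=r$. It suffices to obtain each term of the bound separately. Within each construction the density $p$ is the same for all hypotheses, so knowing it does not help to distinguish them.

We use two standard results [20, Chapter 2].

- **Two points.** If two laws have Kullback–Leibler divergence $\mathcal K$, every test errs with probability at least $e^{-\mathcal K}/4$ under one of them.
- **Assouad's lemma.** Consider laws indexed by $\{0,1\}^K$ such that neighbors are at total variation distance at most $1/4$. Every estimator of the index has expected Hamming error at least $3K/8$ under one of these laws. Under that law, its Hamming error is at least $K/4$ with probability at least $1/6$.

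### C.1 Dependence on the confidence level

Let $a=\min(r,1)$, $e_0=d^{-1/2}(1,\dots,1)^\top$ and $\mathcal I=\frac12e_0e_0^\top+\frac1{2d}I$. Take $x\sim N(0,\mathcal I^{-1})$, so that $\ell=\mathcal Ix\sim N(0,\mathcal I)$. Put $\varsigma^2=e_0^\top\mathcal Ie_0\in[1/2,1]$. For $0\le\beta\le a/2$, let
$$y=\beta\,e_0^\top\ell/\varsigma+\sqrt{1-\beta^2}\,\epsilon,\qquad\epsilon\sim N(0,1).$$
Then $y\sim N(0,1)$, $m(y)=\beta\varsigma y\,e_0$ and $V=\beta^2\varsigma^2e_0e_0^\top$. The residual is Gaussian with covariance at most $\mathcal I$, whose diagonal entries equal $1/d$. All the assumptions therefore hold.

Compare $\beta=a/2$ with $\beta=a/2-\Delta$, where $\Delta=c\min(a,\sqrt{t/n})$. For small $c$, the divergence between the two samples is at most $Cn\Delta^2\le t/4$. Moreover $e^{-t/4}/4>\delta$, because $\delta\le1/8$. The two values of $V$ are at least $a\Delta/4$ apart, which gives the lower bound
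$$c\,a\min(a,\sqrt{t/n}).\tag{8}$$
This proves Theorem 2 for $r\le1$.

### C.2 A density whose score points along one of $K$ directions

Let $e_1,\dots,e_d$ be the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/d}$ in absolute value. Write $v_j=e_j^\top x$. For $1\le K\le k$ and $\lambda>0$, take
$$p(x)\propto\exp\Big(-\frac\lambda2\log\sum_{j\le K}\cosh\frac{v_j}\lambda-\frac1{4d}\sum_{j>K}v_j^2\Big).$$
This density satisfies (A2). Its score is the sum of two independent parts,
$$\ell'=\frac{\sum_{j\le K}\sinh(v_j/\lambda)\,e_j}{2\sum_{j\le K}\cosh(v_j/\lambda)},\qquad \ell''=\frac1{2d}\sum_{j>K}v_je_j .$$
We have $\|\ell'\|\le1/2$, and the coordinates of $\ell'$ are bounded by $(2d)^{-1/2}$. The vector $\ell''$ is centered Gaussian with covariance at most $I/(2d)$. Hoeffding's lemma, applied conditionally on $y$, shows that (L4) holds for every response built from $v_1,\dots,v_K$ and independent noise.

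Let $J=\arg\max_{j\le K}|v_j|$ and $\sigma=\operatorname{sign}v_J$. The density is invariant under signed permutations of $v_1,\dots,v_K$. Hence $(J,\sigma)$ is uniform and
$$\mathbb E[\ell\mid J,\sigma]=\gamma\,\sigma e_J$$
for some $\gamma\le1/2$. By dominated convergence, $\gamma\to1/2$ as $\lambda\to0$. We fix $\lambda$ such that $\gamma\ge1/4$.

### C.3 The term $\sqrt{\min(r,k)/n}$

Use the density of C.2. Let $\epsilon$ have density $q(\omega)=\cos^2(\pi\omega/2)$ on $[-1,1]$. For $\beta\in[1/2,3/4]^K$, put
$$y=\frac2{5K}\,(5J+\beta_J\sigma+\epsilon).$$
This model satisfies (A1). The response lies in an interval of length 2, so (L3) holds.

At $y=\frac2{5K}(5j+\omega)$ with $|\omega|<1+\beta_j$, Bayes' formula gives $m(y)=\gamma\psi_{\beta_j}(\omega)e_j$, where
$$\psi_\beta(\omega)=\frac{q(\omega-\beta)-q(\omega+\beta)}{q(\omega-\beta)+q(\omega+\beta)}=\begin{cases}\dfrac{\sin\pi\omega\,\sin\pi\beta}{1+\cos\pi\omega\,\cos\pi\beta}&\text{if }|\omega|\le1-\beta,\\[6pt]\operatorname{sign}\omega&\text{otherwise.}\end{cases}$$
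The two expressions agree at $|\omega|=1-\beta$, and the last denominator is at least $1-1/\sqrt2$. So the functions $\psi_\beta$ are uniformly Lipschitz. In the variable $\omega$, the ranges for consecutive $j$ are separated by gaps of length at least $3/2$. Interpolating $m$ linearly across these gaps, and extending it by constants outside, makes it $C_1K$-Lipschitz for a universal $C_1\ge1$.

Take $K=\lfloor\min(r/C_1,k)\rfloor$, so that (L1) holds. If $K=0$, then $r<C_1$, and (8) already gives $c\rho$. Otherwise $K\ge c\min(r,k)$.

A direct computation gives $V=\frac{\gamma^2}K\sum_{j\le K}\varphi(\beta_j)e_je_j^\top$, with
$$\varphi(\beta)=1-\int_{|\omega|\le1-\beta}\frac{(\cos\pi\omega+\cos\pi\beta)^2}{2(1+\cos\pi\omega\cos\pi\beta)}\,d\omega .$$
The integrand vanishes at the endpoints, so
$$\varphi'(1/2)=\pi\int_{-1/2}^{1/2}\big(\cos\pi\omega-\tfrac12\cos^3\pi\omega\big)\,d\omega=\frac43 .$$
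Thus $\varphi(1/2+\Delta)-\varphi(1/2)\ge\Delta$ for all sufficiently small $\Delta>0$.

Restrict to $\beta\in\{1/2,\,1/2+\Delta\}^K$, with $\Delta=c\min(1,\sqrt{K/n})$. For neighboring parameters, the squared Hellinger distance for one observation is
$$\frac1K\int\big(\sqrt{q(\omega-\Delta)}-\sqrt{q(\omega)}\big)^2d\omega\le\frac{\pi^2\Delta^2}{4K}.$$
For small $c$, the two samples are therefore at total variation distance at most $1/4$.

Estimate $\beta_j$ by rounding $e_j^\top\tilde Ve_j$ to the nearer of the two possible values of $e_j^\top Ve_j$. We have $\|\tilde V-V\|_*\ge\sum_j|e_j^\top(\tilde V-V)e_j|$, so each wrong coordinate costs at least $\gamma^2\Delta/(2K)$. By Assouad's lemma, the error is at least $\gamma^2\Delta/8$ with probability at least $1/6>\delta$. Together with (8), this gives the lower bound $c\rho$ for $r>1$.

### C.4 The second-order term

Let $H=\lfloor\min(r,n)/2\rfloor$, and let $D$ be the least integer with $D!\ge8n$. Then $D\le C\log(en)$. We may assume $H\ge1024D$, since otherwise the term to be proved is at most $C/n\le C\rho$. We use the density of C.2 with $K=1$.

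**An auxiliary experiment.** Put $\alpha=1/(nD^2)$ and fix $l\in\{-D,\dots,D\}^H$. Given $x$, draw a label in $\{0,\dots,H+1\}$ as follows.

- If $\sigma=-1$, each $h\in\{1,\dots,H\}$ has probability $\alpha$. The remaining mass goes to $0$.
- If $\sigma=1$, select at most one box, each $h\in\{1,\dots,H\}$ having probability $1/n$. From box $h$, output the label $h$ with probability $l_h^2/D^2$. In all other cases output $H+1$.

With the label as response, the target matrix is
$$V(l)=\gamma^2\,\mathbb E\big[\mathbb E[\sigma\mid\text{label}]^2\big]e_1e_1^\top=\gamma^2\Big(1-2\alpha\sum_{h=1}^H\frac{l_h^2}{1+l_h^2}\Big)e_1e_1^\top .$$

**Two priors.** Draw the $l_h$ independently, giving the value $i$ probability $2\cdot4^{-D}\binom{2D}{D+i}$. The first prior uses the even values of $i$, and the second uses the odd values.

A finite difference of order $2D$ annihilates polynomials of lower degree. So the moments of $l_h^2$ agree under the two priors up to order $D-1$. Given the inputs and the selected boxes, the two mixture laws of the labels therefore coincide, unless some box is selected at least $D$ times. That event has probability at most $H\binom nDn^{-D}\le1/8$.

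On the other hand, a partial fraction expansion gives
$$\sum_{i=-D}^D\frac{(-1)^i}{1+i^2}\binom{2D}{D+i}=\binom{2D}D\prod_{i=1}^D\frac{i^2}{1+i^2}\ge\frac{4^D}{2\sqrt D}\cdot\frac\pi{\sinh\pi}\ge\frac{4^D}{8\sqrt D}.$$
The two prior means of $\sum_hl_h^2/(1+l_h^2)$ thus differ by at least $H/(4\sqrt D)$. The variance is at most $H/4$ under each prior. By Chebyshev's inequality, a deviation from the mean larger than $H/(16\sqrt D)$ has probability at most $1/16$. So, with prior probability at least $15/16$ each, $V(l)$ falls into two sets at distance at least $cH/(nD^{5/2})$.

**Realization within (A1).** Cut each of the half-lines $\{v_1>0\}$ and $\{v_1<0\}$ into $N$ intervals of equal probability. As part of the prior, assign to each interval an independent label, drawn from the law above for its sign. For each assignment, the label is a deterministic function $g_0(v_1)$. Set
$$y=\frac2{H+2}\big(g_0(v_1)+\epsilon\big),\qquad\epsilon\text{ uniform on }[-1/4,1/4].$$
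Then (A1) and (L3) hold, and $y$ determines the label. The curve $m$ has norm at most $1/2$ and is constant on intervals separated by gaps of length at least $1/(H+2)$. It thus has an $(H+2)$-Lipschitz extension, and $H+2\le r$, so (L1) holds.

Except with probability at most $n^2/N$, the sample points lie in distinct intervals. On that event, their labels averaged over the assignment follow the auxiliary experiment exactly. For large $N$, the two mixtures are therefore at total variation distance at most $1/4$.

For each label $h$, the quantities $\mathbb P(g_0=h)$ and $\mathbb E[\ell\,\mathbf 1_{\{g_0=h\}}]$ are functions of the assignment. Given $l$, each is a sum of $2N$ independent terms of size $O(1/N)$. They converge in probability to their values in the auxiliary experiment, where every label has positive probability. Hence $V\to V(l)$ in probability as $N\to\infty$.

For large $N$, then, $V$ falls with prior probability at least $7/8$ each into two sets at distance at least $cH/(nD^{5/2})$. Suppose an estimator had error below half this distance with probability at least $1-\delta\ge7/8$ under every law in the class. It would yield a test between the mixtures with total error at most $1/2$. But the total variation bound forces a total error of at least $3/4$. This contradiction completes the proof of Theorem 2. $\square$

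### C.5 Proof of Proposition 1

Let $\Delta=c\min(L,\sqrt{d/n})$ with $c\le1/2$. For $\omega\in\{-1,1\}^{d-1}$, put
$$\beta=\Big(\frac L2,\ \frac{\Delta\,\omega}{\sqrt{d-1}}\Big),\qquad y=\beta^\top x+\sqrt{1-\|\beta\|^2}\,\epsilon,\qquad\epsilon\sim N(0,1).$$
Then $\|\beta\|^2\le L^2/2$, $y\sim N(0,1)$, $m(y)=\beta y$ and $V=\beta\beta^\top$. The residual has law $N(0,I-\beta\beta^\top)$, so the assumptions hold.

Samples with neighboring parameters have Kullback–Leibler divergence at most $4n\Delta^2/(d-1)$. By Pinsker's inequality, Assouad's lemma applies for small $c$. Estimate $\omega$ by the signs of the last $d-1$ entries in the first column of $\tilde V$. If at least a quarter of these signs are wrong, the first column of $\tilde V-V$ has norm at least $L\Delta/4$. Hence $\|\tilde V-V\|_*\ge L\Delta/4$ with probability at least $1/6$ for some $\omega$. $\square$
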